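# Optimal Playback Buffers for Stall-Free Multi-User Video Streaming over Independent Wireless Channels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the playback buffer that $N$ users sharing a hard per-frame resource budget need so that, with probability $1-\delta$, none of them stalls in $T$ frames. We assume that channels are independent across users given the past, the load is bounded away from capacity, the resource can be divided freely, the session is at least as long as the buffer, and $L:=\log(T/\delta)\ge\log N$. Any policy whose per-user allocation stays bounded as $N$ grows, including any index policy on a fixed action set, needs $\Omega(L)$ chunks. The optimum is far smaller. When the resource is power and the diversity order is $d$, it equals
$$\frac{\log\log N}{\log(1+d)}+(1+o(1))\frac{L}{d\log N}+O(1).$$
When the resource is time slots on erasure channels, it equals $\log^*N+O(1)$ for $L\le N^{1-\zeta}$, with $\zeta>0$ fixed. A single `Rank Policy` attains both limits. It needs only the order of the buffers and a nominal allocation that sustains playback on average. For heterogeneous users whose outage exponents have diminishing returns, a scalar recursion gives the optimal buffer within a constant factor, and a `Ladder Index Policy` attains it. For known stationary channels of the first two kinds, the same laws hold together with nearly the best quality of experience that a rarely stalling policy can earn on a fixed action set.

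**KEYWORDS.** Video streaming, rebuffering, restless bandits, index policy, scaling laws.

## 1 INTRODUCTION

A playback buffer protects a viewer against an unreliable channel, but every buffered second adds startup delay or live latency. A designer therefore wants the smallest buffer with which an entire cell can finish its sessions without a stall.

Xiong, Qin, Li, Singh and Li [12] model multi-user streaming as a finite-horizon restless bandit. In each frame, an access point (AP) chooses bitrates and divides a budget of power, bandwidth or time. They propose an index policy based on a linear program (LP), study its average quality of experience (QoE) as the population grows, and add a learning algorithm. An average guarantee does not determine the buffer, since stalls can vanish from the per-user average and still occur in every frame. Their asymptotic regime also keeps each user's action set fixed. This excludes an advantage of a large cell: when few users are in danger, each can be given a very large allocation.

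We ask for the smallest buffer $B^*$ achievable by *any* policy in this model. Section 3 states the assumptions. The main ones are conditional independence across users, a load bounded away from capacity, initially full buffers, and $L=\log(T/\delta)\ge\log N$. For large $N$, and sessions at least as long as the buffer, we obtain the following laws. Here $\log^*$ is the iterated logarithm.

| Setting | Smallest buffer, in chunks |
|---|---|
| Per-user allocation bounded independently of $N$ | $\Omega(L)$ |
| Shared power, diversity order $d$ | $\frac{\log\log N}{\log(1+d)}+(1+o(1))\frac{L}{d\log N}+O(1)$ |
| Shared slots, $L\le N^{1-\zeta}$ | $\log^*N+O(1)$ |
| Shared slots, every $L\ge\log N$ | $\Theta\big(\log^*N+\frac{\log N}{\log(2+N\log N/L)}+\frac LN\big)$ |

In Section 4 we allow each user its own outage exponent with diminishing returns. We characterize $B^*$ within a constant factor and give a matching index policy (Theorem 1). The lower bound is a change of measure that applies to every policy. The upper bound reduces the $N$ buffers to one random walk.

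In Section 5 we show that the outage exponents need not be learned for either resource in the table. One rule, which divides the spare resource by buffer rank, attains the second and third rows (Theorem 2). In Section 6 we combine this rule with bitrate adaptation on known stationary channels (Theorem 3).

## 2 RELATED WORK

**Video Streaming in Wireless Networks.** The tradeoff between buffering and interruption for one user is studied in [3, 8]. With spare capacity, the buffer is logarithmic in $1/\delta$. Hsieh, Liu and Hou [6] treat several users, with an acknowledgement after every packet, through a Brownian approximation. Below capacity they obtain interruption rates that decay exponentially in the latency. Singh and Kumar [10] design decentralized streaming policies. Optimal overflow exponents for a fixed number of queues, attained by exponential weights, appear in [11]. Our results describe the joint dependence on $N$, $T$ and $\delta$.

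**Restless Bandits.** Finite-horizon guarantees [2, 12, 13] bound an additive gap in expected reward on fixed per-arm action sets. They do not identify the probability that at least one arm ever fails.

**Escalating Retransmissions.** Spending more after a rare failure is a known idea. Under an average power constraint, it makes the diversity of a retransmission protocol grow geometrically with the number of rounds [4]. It also gives tower-type error decay in coding with feedback [5]. In communication complexity it gives $\log^*$-round protocols [9]. The closest result is the tradeoff between rounds, bits and error for multiple equality testing by Huang, Pettie, Zhang and Zhang [7]. The last row of our table is analogous to their tradeoff, and Lemma 2 borrows their plan of keeping a shrinking set of instances unresolved. Our ladders are also related to layered induction [1].

The works [4, 5, 7, 9] analyze one message or one batch. In streaming, new failures arise in every frame, users at all stages of escalation share one hard budget, and most of that budget is needed for ordinary playback. Our contribution is matching bounds for this setting, including heterogeneous users.

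## 3 MODEL AND PROBLEM FORMULATION

### 3.1 Video Streaming Model

We use the model of [12], with one chunk played per frame. In frame $t$ the AP gives user $n$ a bitrate and a resource $W_n(t)\ge0$, subject to $\sum_nW_n(t)\le W$. The channel can then carry a random number $D_n(t)\in\{0,1,\dots\}$ of chunks. Chunks that do not fit in the buffer are not sent.

Each buffer holds $B$ chunks and starts full. Until the first stall, the *deficit* $X_n(t)$, which is $B$ minus the occupancy, satisfies
$$X_n(0)=0,\qquad X_n(t+1)=\max\{X_n(t)+1-D_n(t),\,0\}. \tag{1}$$
A *stall* occurs if $X_n(t)\ge B$ for some $n$ and some $t\le T$. For the analysis we let (1) run at all times.

Let $\mathbb P_t$ and $\mathbb E_t$ condition on the history and on the decisions for frame $t$. Under $\mathbb P_t$ the variables $D_n(t)$ are independent. Their laws may depend on the user, the time and the history, subject to the assumptions below.

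A *profile* is a continuous nondecreasing function $h:[0,\infty)\to[1,\infty)$ such that $h(w)/w$ is nonincreasing. Fix $\epsilon\in(0,1)$, $\kappa\ge1$ and an integer $K\ge2$. Each user has a profile $h_n$, a *nominal bitrate* and a *nominal allocation* $\bar w_n$. Write $w=W_n(t)$.

**(A1) Outages.** At every bitrate, $\mathbb P_t(D_n(t)=0)\ge e^{-h_n(w)}$.

**(A2) Tightness of the profile.** At the nominal bitrate, $\mathbb P_t(D_n(t)\le1)\le\kappa e^{-h_n(w/\kappa)}$.

**(A3) Spare capacity.** We have $\sum_n\bar w_n\le(1-\epsilon)W$. At the nominal bitrate, $\mathbb E_t\min\{D_n(t),K\}\ge1+\epsilon$ whenever $w\ge\bar w_n$.

**Example 1.** An *erasure cell* is a system satisfying (A1)–(A3) with $W=N$ and $h_n(w)=h_0(1+w)$, where $h_0\ge1$. Suppose that a unit of resource is a fixed number of slots and that a chunk consists of a bounded number of packets. Suppose also that each slot independently delivers a packet with probability bounded away from $0$ and $1$. Binomial tail bounds then give (A1) and (A2).

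**Example 2.** A *fading cell* is a system satisfying (A1)–(A3) with $W=N$ and $h_n(w)=h_0+d\log(1+w)$, where $h_0\ge1$ and $d>0$. Suppose that $w$ is power, throughput is proportional to $\log(1+wG)$, and chunk sizes are bounded above and below. If $\mathbb P_t(G\le x)=\Theta(\min\{1,x^d\})$ uniformly, then (A1) and (A2) hold. Rayleigh fading has $d=1$.

In both cells, users may have different and time-varying channel laws.

### 3.2 The Buffer Minimization Problem

A policy is *safe* if its stall probability is at most $\delta$. Let $B^*$ be the least $B$ for which a safe policy exists. That policy may know the channel laws, randomize, use the entire history and adapt bitrates. Throughout,
$$N\ge4,\qquad \delta\le\tfrac12,\qquad L=\log(T/\delta)\ge\log N.$$
Logarithms are natural. A buffer of $T+1$ chunks is trivially safe, so lower bounds concern the case $B^*\le T$. Unspecified constants depend only on $\epsilon,\kappa,K$, and on $h_0,d,\zeta$ where these appear.

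## 4 INDEX POLICY DESIGN AND ANALYSIS

### 4.1 The Ladder Bound

For $\lambda>0$ define the increasing bijection of $[0,\infty)$
$$g_{n,\lambda}(w)=\frac1\lambda\log\big(1+\lambda we^{h_n(w)}\big). \tag{2}$$
It is nonincreasing in $\lambda$ and satisfies
$$\tfrac12\min\{we^{h_n(w)},1/\lambda\}\le g_{n,\lambda}(w)\le we^{h_n(w)}. \tag{3}$$
Informally, $g_{n,\lambda}(w)$ is what the AP can afford for a user who has just failed with resource $w$, if the budget may be overrun with probability about $e^{-\lambda W}$. The upper bound in (3) is what an average constraint would allow.

Let $h_*=\min_nh_n(W)$, and let $\mathcal L$ be the set of powers of two in $[1,h_*]$.

**Definition 1 (Ladder).** For $\ell\in\mathcal L$, put $\lambda=\ell/W$ and
$$b_{n,0}=W/2,\qquad b_{n,k+1}=g_{n,\lambda}^{-1}(b_{n,k}/4).$$
The *depth* and the *ladder bound* are
$$\Delta(\ell)=\min\Big\{k:\sum_nb_{n,k}<2W\Big\},\qquad \Phi=\min_{\ell\in\mathcal L}\Big\{\Delta(\ell)+\frac L\ell\Big\}. \tag{4}$$

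For $w\le W$ we have $h_n(w)\ge wh_n(W)/W\ge\lambda w$. Since $1+xe^x\ge e^x$, this gives $g_{n,\lambda}(w)\ge w$. Hence $b_{n,k+1}\le b_{n,k}/4$ and $1\le\Delta(\ell)\le\log_4N$.

A user is *starved* in a window of consecutive frames if $D_n(t)=0$ throughout the window.

**Lemma 1.** *Suppose that a policy is safe with buffer $B\le T$. Suppose also that, given any past, each window of $B$ frames contains a starved user with probability at least $e^{-E}$. Then $L<E+2B$.*

*Proof.* Starvation for $B$ frames forces a stall. There are at least $T/(2B)$ disjoint windows, so $1-\delta\le\exp(-e^{-E}T/(2B))$. Since $-\log(1-\delta)\le2\delta$, we get $L\le E+\log(4B)<E+2B$. □

**Remark 1.** If user $n$ never receives more than $w_{\max}$, Lemma 1 gives
$$B>\frac{L}{h_n(w_{\max})+2}. \tag{5}$$
This is the first row of the table. It applies to the index policy of [12] on any fixed finite action set.

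**Lemma 2.** *Let $\ell\in\mathcal L$ and $0\le k<\Delta(\ell)$. Under any policy and given any past, a window of $k$ frames contains a starved user with probability at least $e^{-3\ell k}$.*

*Proof.* When $j$ frames of the window remain, let $S_j$ be the set of users starved so far. Consider the condition
$$\sum_{n\in S_j}b_{n,j}\ge2W. \tag{6}$$
It holds for $j=k$. We show that if it holds for some $j\ge1$, then it holds for $j-1$ with conditional probability at least $e^{-3\ell}$. At $j=0$ it implies that $S_0$ is nonempty, which proves the lemma.

Fix the AP's decision. The users with $W_n(t)>b_{n,j}$ contribute at most $W$ to (6), and every $b_{n,j}$ is at most $W/8$. We can therefore choose $J\subseteq S_j$ such that $W_n(t)\le b_{n,j}$ on $J$ and
$$m:=\sum_{n\in J}b_{n,j}\in[W,9W/8].$$
By (A1), the outage indicators on $J$ dominate independent Bernoulli variables $\xi_n$ with means $p_n=e^{-h_n(b_{n,j})}$. Call their joint law $P$. Put
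$$G_n=g_{n,\lambda}(b_{n,j})=b_{n,j-1}/4\le W/8,\qquad Y=\sum_{n\in J}G_n\xi_n .$$
It suffices to show that $P(Y\ge W/2)\ge e^{-3\ell}$.

Let $Q$ be the product law with means $q_n=b_{n,j}/G_n\le1$. By (2),
$$\frac{q_n}{p_n}=\frac{e^{\lambda G_n}-1}{\lambda G_n}\in[1,e^{\lambda G_n}],$$
so $dQ/dP\le e^{\lambda Y}$. Under $Q$, the variable $Y$ has mean $m$ and variance at most $mW/8\le m^2/8$. Chebyshev's inequality gives $Q(m/2\le Y\le3m/2)\ge1/2$. Therefore
$$P(Y\ge W/2)\ge\tfrac12e^{-3\lambda m/2}\ge\tfrac12e^{-27\ell/16}\ge e^{-3\ell}. \qquad\square$$

**Proposition 1.** *Under (A1), if $B^*\le T$ then $B^*\ge\Phi/11$.*

*Proof.* Write $B=B^*$. If $L<5B$, then $\Phi\le\log_4N+L\le2L<10B$.

Otherwise, let $\ell$ be the largest power of two not exceeding $L/(5B)$. Inequality (5) with $w_{\max}=W$ gives $L<3Bh_*$, so $\ell\in\mathcal L$. If $B<\Delta(\ell)$, Lemmas 1 and 2 give $L<3\ell B+2B\le L$, a contradiction. Hence $\Phi\le\Delta(\ell)+L/\ell\le B+10B$. □

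### 4.2 The Ladder Index Policy

Set
$$\gamma=\frac{\epsilon}{4K^2},\qquad\rho=\frac{\gamma\epsilon}8,\qquad\theta=\frac\rho\kappa .$$
Fix $c_0\in(0,1]$ small enough that
$$\theta xe^{\theta x/c_0}\ge e^{2x}\quad\text{for all }x\ge\rho/4. \tag{7}$$

The construction uses positive parameters $\eta,\lambda,A$ and starting rungs $a_{n,0}$. We call them *admissible* if
$$\frac1\eta\in\mathbb N,\quad\eta\le\frac\epsilon2,\quad\lambda A\le c_0\min_nh_n(A),\quad 0<a_{n,0}\le A,\quad\sum_na_{n,0}\le2W .$$
Put $\sigma=1+\eta$, and note that $e^{\gamma\sigma}\le2$. Define rungs by
$$a_{n,j+1}=\max\Big\{e^{\gamma\sigma}a_{n,j},\ \min\{A,\tfrac12g_{n,\lambda}(\theta a_{n,j})\}\Big\}. \tag{8}$$
Let $r_n$ be the first $j$ with $a_{n,j}\ge A$, and let $r=\max_nr_n$.

For real $z$, let $j=\max\{0,\lfloor z/\sigma\rfloor\}$ and define the *weight*
$$u_n(z)=\begin{cases}a_{n,j}e^{\gamma(z-j\sigma)},&j\le r_n,\\ \infty,&j>r_n.\end{cases}$$
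By (8),
$$u_n(z-v)\le e^{-\gamma v}u_n(z)\qquad(v\ge0). \tag{9}$$
The *water level* and the current weights are
$$y(t)=\min\Big\{y\in\eta\mathbb Z:\sum_nu_n(X_n(t)-y)\le W\Big\},\qquad U_n(t)=u_n(X_n(t)-y(t)). \tag{10}$$

**Algorithm 1** `Ladder Index Policy`

1. Compute the rungs (8) once.
2. In each frame, find $y(t)$ by binary search.
3. Serve user $n$ at its nominal bitrate with $W_n(t)=\bar w_n+\epsilon U_n(t)$.

**Remark 2.** The budget holds in every frame by (A3) and (10). To see the index form, give the increment $\epsilon(u_n(z)-u_n(z-\eta))$, for $z\in\eta\mathbb Z$, the index $X_n(t)-z$. The AP grants increments in decreasing order of index and stops at the first index value that does not fit.

We analyze a wider class of policies, which we need again later. For an integer $F\ge0$, a policy *protects deficits from $F$ on* if every user with $X_n(t)\ge F$ has
$$\mathbb E_t\min\{D_n(t),K\}\ge1+\epsilon,\qquad\mathbb P_t(D_n(t)\le1)\le\kappa e^{-h_n(\theta U_n(t))}. \tag{11}$$
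Algorithm 1 has this property with $F=0$, by (A2) and (A3).

**Proposition 2.** *Build the weights from any profiles $h_n$ and admissible parameters. Put*
$$p=e^{-\rho\lambda W/2}+\frac{\kappa W}A\max_ne^{-h_n(\theta A)},\qquad s=\log\frac\eta{2p}. \tag{12}$$
*If $s\ge1$, every policy that protects deficits from $F$ on is safe whenever*
$$B\ge F+(1+\eta)r+L/s+C,$$
*where $C$ depends only on $\epsilon$ and $K$.*

*Proof.* We use only (11) and conditional independence.

*Step 1: one user's weight contracts.* Fix a frame and a user with $X_n(t)\ge F$, and drop the indices. Put $z=X(t)-y(t)$, $U=u(z)$ and $x=\lambda U$. On the event $D\ge2$, (9) gives
$$u(z+\sigma-D)\le e^{-\gamma/2}U\le(1-2\rho)U. \tag{13}$$
Call the user *critical* if $z\ge r_n\sigma$. For a user who is not critical, we claim that
$$\mathbb E_t\,e^{\lambda u(z+\sigma-D)}\le e^{(1-\rho)x}. \tag{14}$$
Such a user has $U\le2A$. By (8), at least one of the following holds:
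$$\text{(i) } u(z+\sigma)\le g_\lambda(\theta U),\qquad\text{(ii) } u(z+\sigma)=e^{\gamma\sigma}U .$$
Indeed, if (ii) fails, then $z\ge0$ and $u(z+\sigma)\le2a_{j+1}\le g_\lambda(\theta a_j)\le g_\lambda(\theta U)$.

In case (i), (11), (13) and (2) bound the left side of (14) by
$$e^{(1-2\rho)x}+\kappa e^{-h(\theta U)}\big(e^{\lambda g_\lambda(\theta U)}-1\big)=e^{(1-2\rho)x}+\rho x\le e^{(1-\rho)x}.$$

Suppose that (ii) holds and $x\ge\rho/4$. Since $\theta U\le A$, we have $h(\theta U)\ge\theta Uh(A)/A\ge\theta x/c_0$. Then (7) gives $g_\lambda(\theta U)\ge2U$, so (i) holds too.

Finally, suppose that (ii) holds and $x<\rho/4$. By (9), $u(z+\sigma-D)\le VU$, where $V=e^{\gamma(\sigma-\min\{D,K\})}\le2$. We apply $e^v\le1+v+v^2$, valid for $|v|\le1$, twice:
$$\mathbb E_tV\le1-\frac{\gamma\epsilon}2+\gamma^2K^2=1-2\rho,\qquad\mathbb E_te^{xV}\le1+(1-2\rho)x+4x^2\le e^{(1-\rho)x}.$$
This proves (14).

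*Step 2: the water level falls.* Deficits rise by at most one, so $y(t+1)\le y(t)+1$ always. Put $y_0=F+1+\gamma^{-1}\log(4/\rho)$. We claim that
$$\mathbb P_t\big(y(t+1)>y(t)-\eta\big)\le p\qquad\text{if }y(t)\ge y_0. \tag{15}$$
Write $y=y(t)$ and $z_n=X_n(t)-y$. By (1) and the monotonicity of $u_n$,
$$\sum_nu_n(X_n(t+1)-y+\eta)\le\sum_{n:X_n(t)\ge F}u_n(z_n+\sigma-D_n(t))+\sum_nu_n(F+\eta-y). \tag{16}$$
The last sum is at most $2We^{\gamma(F+1-y_0)}=\rho W/2$.

A critical user has weight at least $A$, so there are at most $W/A$ of them. By (11), the second term of $p$ bounds the probability that some critical user has $D_n(t)\le1$. Outside this event, (13) lets us replace each critical term in (16) by the constant $(1-\rho)U_n(t)$.

Let $\Sigma$ be the first sum on the right of (16) after this replacement. Independence, (14) and (10) give $\mathbb E_te^{\lambda\Sigma}\le e^{(1-\rho)\lambda W}$. Hence $\mathbb P_t(\Sigma>(1-\rho/2)W)\le e^{-\rho\lambda W/2}$. With probability at least $1-p$, the left side of (16) is therefore at most $W$. This proves (15).

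*Step 3: the random walk.* Let $M_t=e^{s(y(t)-y_0)}$. Since $y(0)\le y_0+\eta$, we have $M_0\le e^s$. Also,
$$pe^s+e^{-s\eta}\le\eta/2+e^{-\eta}\le1 .$$
Thus $\mathbb E_tM_{t+1}\le M_t$ if $y(t)\ge y_0$, and $M_{t+1}\le e^s$ otherwise. So $M_t-te^s$ is a supermartingale, and optional stopping gives
$$\mathbb P\Big(\max_{t\le T}y(t)\ge y_0+2+L/s\Big)\le(T+1)e^{-s-L}\le\delta .$$
All current weights are finite, so $X_n(t)<y(t)+(r+1)\sigma$. The proposition follows. □

### 4.3 Order Optimality

**Theorem 1.** *Under (A1)–(A3), for arbitrary profiles $h_1,\dots,h_N$,*
$$\min\{T,\Phi/11\}\le B^*\le C\Phi,$$
*where $C$ depends only on $\epsilon,\kappa,K$. The upper bound is attained by the `Ladder Index Policy`, or by the nominal allocation if the minimizer in (4) is below a constant.*

*Proof.* The lower bound is Proposition 1. For the upper bound, let $\ell$ attain (4) and take
$$\eta=1/\lceil2/\epsilon\rceil,\qquad\lambda=c_0\ell/W,\qquad A=W/2,\qquad a_{n,0}=b_{n,\Delta(\ell)} .$$
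These are admissible because $h_n(W/2)\ge h_n(W)/2\ge\ell/2$.

Suppose that a rung is at least $b_{n,k}$, where $k\ge1$, and follow (8) unless it reaches $A$ first. After $\lceil\gamma^{-1}\log(1/\theta)\rceil$ steps the rung is at least $b_{n,k}/\theta$. Since $g_{n,\lambda}\ge g_{n,\ell/W}$, one more step gives at least $b_{n,k-1}/8$. Another $\lceil\gamma^{-1}\log8\rceil$ steps give at least $b_{n,k-1}$. As $b_{n,0}=A$, we obtain $r=O(\Delta(\ell))$.

Next, $p\le e^{-\rho c_0\ell/2}+2\kappa e^{-\theta\ell/2}$. So there are constants $c>0$ and $\ell_0$ such that $s\ge\max\{1,c\ell\}$ whenever $\ell\ge\ell_0$. In that case Proposition 2 gives a safe buffer of size $O(\Phi)$.

If $\ell<\ell_0$, use the nominal allocation. The bound on $\mathbb E_tV$ in Step 1 gives $\mathbb E_te^{\gamma X_n(t+1)}\le e^{\gamma X_n(t)}+1$. By optional stopping and a union bound, the stall probability is at most $N(T+1)e^{-\gamma B}$. A buffer of size $O(L)=O(L/\ell)=O(\Phi)$ is therefore safe. □

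**Lemma 3.** *In a fading cell, $\Delta(1)\ge\log\log N/\log(1+d)-O(1)$. In an erasure cell, uniformly in $\ell\in\mathcal L$,*
$$\Delta(\ell)\ge\log^*N-O(1),\qquad\Delta(\ell)=\Theta\Big(\log^*N+\frac{\log N}{\log(2+N/\ell)}\Big).$$

*Proof.* Put $\lambda=\ell/N$ and $f=4g_\lambda$. The depth is the least $k$ for which the $k$-th iterate of $f$, started at $2$, exceeds $N/2$. Below, $v\ge2$.

In a fading cell, (3) gives $\log f(v)\le(1+d)\log v+O(1)$. This proves the first claim.

In an erasure cell, (3) gives $f(v)\le e^{Cv}$ for some $C\ge1$. One step therefore takes $x=2Cv$ to at most $2Ce^{x/2}\le e^x$, so $\Delta(\ell)\ge\log^*N-O(1)$. Put $\chi=2+1/\lambda$. From $g_\lambda(v)\le v+h(v)/\lambda$ we get $f(v)=O(\chi v)$, so $\Delta(\ell)=\Omega(\log N/\log\chi)$.

For the matching upper bound, $\Delta(\ell)\le\log_4N$ suffices when $\lambda\ge1$. When $\lambda<1$, (3) gives $f(v)\ge\min\{e^v,1/\lambda\}$, so the iterates reach $1/\lambda$ within $\log^*N+1$ steps. From then on, $f(v)\ge4h(v)/\lambda\ge\chi v$. □

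**Corollary 1.** *In an erasure cell with $B^*\le T$,*
$$B^*=\Theta\Big(\log^*N+\frac{\log N}{\log(2+N\log N/L)}+\frac LN\Big).$$

*Proof.* Put $x=N\log N/L\le N$ and $v=N/\ell$. By Theorem 1 and Lemma 3, it remains to minimize $1/\log(2+v)+v/x$. Here $v$ ranges over a grid of ratio two from $\Theta(1)$ to $N$.

If $x\le1$, the minimum is $\Theta(1/x)$. If $x>1$, it is $\Theta(1/\log(2+x))$. For the upper bound take $v=\Theta(\sqrt x)$, and for the lower bound consider $v\le x$ and $v>x$ separately. □

## 5 SOLUTIONS FOR UNKNOWN OUTAGE PROFILES

Algorithm 1 uses probabilities of very rare outages, which would take many samples to estimate. In erasure and fading cells this knowledge is unnecessary.

### 5.1 The Rank Policy

Let $\phi(x)=x/(2+\log x)^2$, which is increasing for $x\ge1$.

**Algorithm 2** `Rank Policy`

1. In each frame, compute the ranks $j_n=|\{i:X_i(t)\ge X_n(t)\}|$.
2. Serve user $n$ at its nominal bitrate with $W_n(t)=\bar w_n+\epsilon\,\phi(N/j_n)$.

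The policy costs one sort per frame. Beyond the nominal actions and $\epsilon$, it uses no parameter of the problem. The user with the $i$-th largest deficit has rank at least $i$, so
$$\sum_n\phi(N/j_n)\le\int_0^N\phi(N/v)\,dv=N/2 .$$
The budget therefore holds in every frame.

### 5.2 Asymptotic Optimality

**Theorem 2.** *Let $N\to\infty$, with $L\ge\log N$ and $B^*\le T$. The following hold uniformly in $T$ and $\delta$.*

*(a) In an erasure cell with $L\le N^{1-\zeta}$, for fixed $\zeta\in(0,1)$,*
$$B^*=\log^*N+O(1).$$

*(b) In a fading cell,*
$$B^*=\frac{\log\log N}{\log(1+d)}+(1+o(1))\frac L{d\log N}+O(1).$$

*In both cases the `Rank Policy` is safe with a buffer of the stated size.*

*Proof.* *Lower bounds.* Write $B=B^*$. By Lemma 3, there is an integer $0\le k<\Delta(1)$ that is within $O(1)$ of the first term in the claimed formula. In particular, $k=O(\log\log N)$. If $B\le k$, Lemmas 1 and 2 give $L<5k$, which is false for large $N$. Hence $B>k$, which gives the lower bound in (a).

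For (b), starve some user for $k$ frames by Lemma 2. By (A1), that user stays starved for $B-k$ more frames with probability at least $e^{-(B-k)h(N)}$. Lemma 1 gives
$$L<5k+(B-k)(h(N)+2).$$
Since $h(N)=d\log N+O(1)$ and $k=o(L)$, the lower bound follows.

*Reduction to Proposition 2.* Define
$$\tilde h(x)=h\big(\epsilon\,\phi(\max\{x,1\})/\kappa\big).$$
This is a profile, because $h(v)/v$ and $\phi(\max\{x,1\})/x$ are both nonincreasing. For the analysis only, build the weights of Section 4.2 from $\tilde h$, with $a_{n,0}=1$ and $\eta=1/\lceil\log N\rceil$. We choose $A$ and $\lambda$ below.

All users now have the same nondecreasing weight function. Thus (10) gives $j_nU_n(t)\le N$. By (A2), the `Rank Policy` satisfies
$$\mathbb P_t(D_n(t)\le1)\le\kappa e^{-\tilde h(N/j_n)}\le\kappa e^{-\tilde h(\theta U_n(t))}.$$
With (A3), this is (11) for $\tilde h$, whatever $A$ and $\lambda$ are.

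Both choices below have $1/(4\lambda)\le A$. The rungs exceed any fixed constant after $O(1)$ steps, and (3) and (8) give
$$a_{j+1}\ge\tfrac14\min\{\theta a_je^{\tilde h(\theta a_j)},\,1/\lambda\}. \tag{17}$$

*Upper bound in (a).* Here $\tilde h(x)=\Omega(x/(2+\log x)^2)$ for $x\ge1$. Take $A=N/2$ and $\lambda=N^{-\zeta}$. These are admissible for large $N$, and (12) gives $s=\Omega(N^{1-\zeta})$.

Once $a_j$ exceeds a constant, (17) gives $a_{j+1}\ge\min\{e^{\sqrt{a_j}},1/(4\lambda)\}$. Until $1/(4\lambda)$ is reached, the numbers $x_j=\sqrt{a_j}/4$ therefore satisfy $x_{j+1}\ge e^{x_j}$. This phase lasts at most $\log^*N+O(1)$ steps.

For $1/(4\lambda)\le a_j<A$ and large $N$,
$$g_\lambda(\theta a_j)\ge\lambda^{-1}\big(\tilde h(\theta a_j)+\log(\theta/4)\big)\ge2N^{\zeta/2}a_j .$$
So $\lceil2/\zeta\rceil$ further steps reach $A$. We have $r\le\log^*N+O(1)$, $\eta r=O(1)$ and $L/s=O(1)$. Proposition 2 gives (a).

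*Upper bound in (b).* Here $e^{\tilde h(x)}=\Omega(x^d/(2+\log x)^{2d})$ for $x\ge1$. Take $A=N/\log^2N$ and $\lambda=1/A$. These are admissible for large $N$, and
$$p\le e^{-\rho\log^2N/2}+O\big(N^{-d}(\log N)^{2+4d}\big).$$
Hence $s\ge d\log N-O(\log\log N)$.

Put $x_j=\log a_j$. Once $x_j$ exceeds a constant, and until the rungs reach $A/4$, (17) gives
$$x_{j+1}\ge(1+d)x_j\big(1-x_j^{-1/2}\big)\ge(1+d/2)x_j .$$
By the second inequality, the product of the factors $1-x_j^{-1/2}$ is bounded away from zero. The first then gives $x_j=\Omega((1+d)^j)$ during this phase. From $A/4$, another $O(1)$ steps reach $A$. Thus $r\le\log\log N/\log(1+d)+O(1)$ and $\eta r=O(1)$. Proposition 2 gives (b). □

## 6 COMBINING SAFETY WITH BITRATE ADAPTATION

The policies above keep the nominal bitrates. We now return to the QoE of [12]. A chunk received under action $a$ earns a quality $q_n(a)\in[0,1]$ determined by its bitrate. Stalled frames and quality changes are penalized.

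Consider an erasure or fading cell with known channel laws that depend only on the user and the current action. Fix a finite set $\mathcal A$ of bitrate–resource pairs that contains the idle action and the nominal actions. Suppose that the resources $w(a)$ and the penalty weights are at most $K$. Suppose also that at most $K$ chunks are sent to a user per frame, which does not affect (A1)–(A3).

Let $\mu_n(a)$ be the mean of $D_n$ under $a$. Over probability vectors $\xi_n$ on $\mathcal A$, define
$$Q^*=\max\Big\{\frac1N\sum_{n,a}\xi_n(a)\mu_n(a)q_n(a):\ \sum_a\xi_n(a)\mu_n(a)=1\ \ \forall n,\ \ \sum_{n,a}\xi_n(a)w(a)\le N\Big\}. \tag{18}$$
This LP ignores buffer limits and switching penalties, and imposes the budget only on average. Below, QoE means expected QoE per user and frame.

**Theorem 3.** *In this setting the following hold.*

*(a) Every safe policy that uses only $\mathcal A$ has QoE at most $Q^*+O(\delta+B/T)$.*

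*(b) Fix $\nu>0$. For large $N$, and $L$ in the ranges of Theorem 2, some policy is safe with a buffer of the size in Theorem 2 and has QoE at least $Q^*-\nu-O(\delta+B/T)$. The $O(1)$ and $o(1)$ terms in the buffer may depend on $\nu$ and $|\mathcal A|$.*

*Proof.* (a) Let $\xi_n(a)$ be the expected number of chunks that user $n$ receives under $a$, divided by $T\mu_n(a)$. Set it to zero if $\mu_n(a)=0$, and put the remaining mass on the idle action. The budget in (18) holds. Each user's rate $\sum_a\xi_n(a)\mu_n(a)$ lies in $[1-\delta-B/T,1]$, and the objective is at least the QoE.

We may assume $\tau:=(\delta+B/T)/\epsilon\le1$. Mixing in the nominal action with weight $\tau$ puts each rate in $[1,1+\tau K]$. Moving mass proportionally to the idle action then makes $\xi$ feasible. The objective falls by $O(\tau)$.

(b) *The policy.* Fix a small $\tau>0$. Mix an optimal $\xi$ with the nominal actions, with weight $\tau$. Round the result to multiples of $1/m$, for a sufficiently large constant $m\ge|\mathcal A|/\tau$. Each rate now lies in $[1+\tau\epsilon/2,1+2\tau K]$. The load is at most $(1-\tau\epsilon/2)N$, and the objective is at least $Q^*-O(\tau)$.

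Give each user a cycle of $m$ frames with these frequencies, in which each action occupies one run. Shift the cycles independently and uniformly. Put $\epsilon'=\tau\epsilon/8$. By Hoeffding's inequality, for large $N$ some choice of shifts has load at most $(1-2\epsilon')N$ in all $m$ frames. Fix that choice.

Divide time into periods of $m$ frames. Call a user *late* if its deficit at the start of the period is at least $F-m$, where the constant $F>m$ is chosen below.

- If at most $\epsilon'N/K$ users are late, those users receive their `Rank Policy` allocation for the period, with $\epsilon'$ in place of $\epsilon$. The others follow their cycles.
- Otherwise, all users receive that allocation for the period.

In the first case the load is at most $(1-2\epsilon')N+\epsilon'N+\epsilon'N/2$, so the budget holds in both cases.

*Safety.* A user on its cycle has deficit below $F$ throughout the period. The policy therefore protects deficits from $F$ on, with $\epsilon'$ in place of $\epsilon$. The upper bound proof of Theorem 2 applies and adds $F$ to the buffer.

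*QoE.* We may compute in system (1), since it differs from the real system only after a stall. This changes the QoE by $O(\delta)$.

In either mode, a deficit of at least $mK$ changes over one period by at most $mK$ in absolute value. Its expected change is at most $-m\tau\epsilon/2$. Hence the deficits $X,X'$ at consecutive period starts satisfy
$$\mathbb E[e^{\gamma'X'}\mid\text{past}]\le(1-c)e^{\gamma'X}+C',$$
with positive constants independent of $N$ and $F$. So $\mathbb Ee^{\gamma'X}$ is uniformly bounded. Choose $F$ so that each user is late with probability at most $\tau\epsilon'/K$. By Markov's inequality, each user then follows its cycle in a given period with probability at least $1-2\tau$.

Per user and frame, the channels thus offer expected quality at least $Q^*-O(\tau+m/T)$. They offer at most $1+O(\tau+m/T)$ chunks in expectation, of which at least $1-\delta-B/T$ are received. Full buffers therefore cost at most $O(\tau+\delta+(m+B)/T)$ in quality. There are $O(|\mathcal A|)$ bitrate changes per user and period, which cost $O(\tau+m/T)$. Since $m\le B$, taking $\tau$ small completes the proof. □

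## 7 CONCLUSION

Under (A1)–(A3), we characterized the smallest safe playback buffer within a constant factor for heterogeneous users, and found sharp laws for shared power and shared slots. In a long session, the gain over fixed action sets comes from letting the few users near a stall draw on the spare resource of the whole cell.

We have not optimized the constants or evaluated the policies on traces. The results do not cover outages that remain correlated across users given the past, fades that persist in violation of (A3), or loads approaching capacity.

## REFERENCES

[1] Y. Azar, A. Broder, A. Karlin, and E. Upfal. 1999. Balanced Allocations. *SIAM Journal on Computing* 29, 1.

[2] D. Brown and J. Smith. 2020. Index Policies and Performance Bounds for Dynamic Selection Problems. *Management Science* 66, 7.

[3] R. Combes, H. Sidi, and S.-E. Elayoubi. 2016. Multipath Streaming: Fundamental Limits and Efficient Algorithms. arXiv:1602.07112.

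[4] H. El Gamal, G. Caire, and M. O. Damen. 2006. The MIMO ARQ Channel: Diversity–Multiplexing–Delay Tradeoff. *IEEE Transactions on Information Theory* 52, 8.

[5] R. Gallager and B. Nakiboğlu. 2010. Variations on a Theme by Schalkwijk and Kailath. *IEEE Transactions on Information Theory* 56, 1.

[6] P.-C. Hsieh, X. Liu, and I-H. Hou. 2020. Fresher Content or Smoother Playback? A Brownian-Approximation Framework for Scheduling Real-Time Wireless Video Streams. In *Proc. of ACM MobiHoc*.

[7] D. Huang, S. Pettie, Y. Zhang, and Z. Zhang. 2019. The Communication Complexity of Set Intersection and Multiple Equality Testing. arXiv:1908.11825.

[8] A. ParandehGheibi, M. Médard, S. Shakkottai, and A. Ozdaglar. 2010. Avoiding Interruptions: QoE Trade-offs in Block-coded Streaming Media Applications. arXiv:1001.1937.

[9] M. Sağlam and G. Tardos. 2013. On the Communication Complexity of Sparse Set Disjointness and Exists-Equal Problems. In *Proc. of IEEE FOCS*.

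[10] R. Singh and P. R. Kumar. 2019. Optimal Decentralized Dynamic Policies for Video Streaming over Wireless Channels. arXiv:1902.07418.

[11] A. Stolyar. 2008. Large Deviations of Queues Sharing a Randomly Time-Varying Server. *Queueing Systems* 59.

[12] G. Xiong, X. Qin, B. Li, R. Singh, and J. Li. 2022. Index-Aware Reinforcement Learning for Adaptive Video Streaming at the Wireless Edge. In *Proc. of ACM MobiHoc*.

[13] C. Yan, W. Wang, and L. Ying. 2024. Achieving $\tilde O(1/N)$ Optimality Gap in Restless Bandits through Gaussian Approximation. arXiv:2410.15003.
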